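# The Cost of Single-Transaction Operations in Lockless Data Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic reduction turns each operation of a lockless hash table into a single transaction. We ask which other data structures can be programmed so that this happens, and at what cost. We consider deterministic code with non-blocking single-cell instructions, called by arbitrarily many threads that perform one operation each.

For read, write and compare-and-swap, the pattern of the hash table is a normal form. Given unbounded cells and free local computation, probing write-once cells matches any single-transaction implementation on cumulative updates, such as insertions of new keys. With the same instructions, no single-transaction insertion into an ordered set is ever faster than in the unbalanced search tree. With arbitrary instructions, U ≥ 16n² keys and O(log U)-bit cells that can hold a key, inserting into an n-element stack, queue or set with a size operation takes Θ(n) steps in the worst case. Inserting into a set whose memory grows linearly takes Θ(log n) expected steps. All these costs arise in executions without concurrency.

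## 1 Introduction

A model checker that verifies a client of a concurrent data structure would like to treat each call as one step. Lipton's reduction [17] justifies this when the call is a *transaction*: all its steps except one, the *commit*, can be moved past the steps of other threads. Code guarded by locks often has this form. Lockless code rarely does, because it reads memory that other threads write.

Günther, Laarman, Sokolova and Weissenbacher [11] showed that lockless code can have this form if commutativity depends on the state. Their *dynamic moving conditions* are predicates that imply commutativity and that other threads cannot falsify. In their hash table, a filled bucket never changes again. Every probe of a filled bucket is therefore a mover, and a whole insertion becomes one transaction.

This suggests designing lockless libraries for reduction. Call an implementation *reducible* if each operation is one transaction under the best possible dynamic conditions. How fast can a reducible implementation be?

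Fig. 1 applies the pattern of the hash table to a search tree. The tree is reducible but unbalanced. One might hope to balance it with cleverer code or conditions, or with the commutativity up to bisimulation that [11] introduces. We prove that with read, write and compare-and-swap (CAS), none of these saves a single step on any insertion of a new key.

```
insert(z):
  c = &root
  loop:
    y = CAS(c, E, z)          // returns the old value; E means empty
    if y == E: return INSERTED
    if y == z: return FOUND
    c = (z < y) ? &left[y] : &right[y]
```
*Fig. 1. A reducible search tree.*

The reason is the monotonicity of dynamic conditions. A step that has become a mover remains one, so the path that an operation follows to its commit can only grow. Section 4 shows when it must grow. It also shows that, for cumulative updates, the "monotonic atomic" heuristic of [11] supports implementations as fast as any other condition does (Theorem 1).

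Section 5 derives the bounds in Table 1. To our knowledge, they are the first lower bounds on running time that follow from reducibility.

| Object | Read, write, CAS; any cell size | Any instructions; w-bit cells |
|---|---|---|
| Ordered set | exactly 1 + the key's depth in Fig. 1 | Θ(1 + n log U / w), if instructions record the value read |
| Set with size, stack, queue | exactly n + 1 | Θ(1 + n log U / w) |
| Set with linearly growing memory | Θ(log n) expected | Θ(log n) expected, if w = O(log U) |

*Table 1. Optimal cost of a reducible insertion after n insertions of distinct keys from a universe of size U. The last column assumes U ≥ 16n² and w ≥ log(U+2), and its first two entries are worst-case bounds. The last row uses random keys for the lower bound and a random hash function for the upper bound.*

## 2 Motivating Examples

**Hash table.** Call an implementation *probing* if it has three properties:

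- All cells start with the value E.
- The only instructions are reads and CAS from E to another value.
- An operation finishes, at the latest, on its first access to an empty cell.

A full cell never changes, so every step but the last commutes with all future steps of other threads. The hash table of [11] follows this pattern. At constant load and with a random hash function it takes O(1) expected steps, but its capacity is fixed.

**Search tree.** The code in Fig. 1 is probing. So is the query pred(z), which returns the largest stored key that is at most z by reading the search path of z. Inserting a new key at depth d takes d + 1 steps, where the root has depth 0.

**Growing table.** Change Fig. 1 to branch at depth d on bit d + 1 of a random hash of z. This gives a digital search tree [5]. With n keys stored, lookups can reach at most 2n + 1 cells. A new key meets d + 1 full cells only if some stored key shares its first d hash bits. Its expected cost is therefore at most 1 + Σ_{d≥0} min(1, n2^{−d}) ≤ log n + 4.

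**Log.** Every deterministic object has a probing implementation, a simple form of Herlihy's construction [12]. An update appends itself to an array by trying CAS on successive cells, and a query reads up to the first empty cell. Both compute their response by replaying what they saw. After n updates, this takes n + 1 steps.

Suppose an instruction can return a w-bit cell and append an entry to it if there is room. Full cells still never change. For the objects in Table 1, an entry needs ⌈log(U+2)⌉ bits, so the cost drops to O(1 + n log U / w).

These examples give all the upper bounds in Table 1.

## 3 Preliminaries

Logarithms are binary unless a base is shown.

An *object* is a deterministic state machine in which every operation, in every state, yields a response and a next state. We identify states that no sequence of operations distinguishes. Each *thread* performs one fixed operation, and there are infinitely many threads for each operation. A *history* h is a finite sequence of distinct threads. We write val(h) for the state of the object after h, and res(h,p) for the response that a thread p ∉ h gets next.

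An *implementation* consists of shared cells with initial values and a deterministic program for each thread. The local state of an unfinished thread determines one cell and one *instruction*. The instruction is a total function from the value of the cell to a new value and a new local state. Thus no step blocks, and local computation is free. A finished thread holds a response, and its further steps do nothing.

An instruction is *basic* if it writes a constant or changes at most one of the possible cell values. Read, write, swap and CAS are basic. An instruction is *recording* if the new local state determines the value read, as in `r = fetch_and_add(x,1)`.

A *state* σ consists of the memory and all local states. A *schedule* α is a finite sequence of threads, repetitions allowed, and σα is the state after these steps. We consider only reachable states.

**Commutativity.** Let ≈ be a thread bisimulation [11] that respects responses. In our setting, this is an equivalence such that σ ≈ σ′ implies two things: σp ≈ σ′p for every p, and the same threads are finished in both states, with the same responses. Equality is one example.

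**Definition 1 (mover).** Thread p *moves* at σ if σαpr ≈ σαrp for every schedule α without p and every thread r ≠ p.

If a dynamic both-moving condition of [11] holds for the next action of p, then p moves up to equality. Indeed, the condition survives α and then guarantees commutation with r. One-sided conditions give nothing more here: steps are total functions, so one-sided commutation at a state is already an equality.

**Lipton Reduction.** Let ⟨h⟩ be the state reached from the initial one by running the threads of h to completion, one after another.

**Definition 2 (reducible).** An implementation is *reducible up to ≈* if the following holds for every history h and every p ∉ h. Run alone from ⟨h⟩, thread p finishes with response res(h,p), and it takes at most one step from a state where it does not move. It is *reducible* if this holds with equality for ≈.

Suppose the instrumentation of [11] keeps every operation of a correct implementation in one transaction, for every finite client and some choice of conditions. Then the implementation is reducible, because two non-moving steps would be witnessed by finitely many threads.

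Let cost(h,p) be the number of steps that p takes from ⟨h⟩. Its non-moving step, if there is one, is its *commit*, and the cell accessed there is its *commit cell*. Let pre(h,p) be the number of steps before the commit, or cost(h,p) if there is no commit. If the code ignores thread identities, as in Fig. 1, then cost(h,p) is simply the cost of a call in a single-threaded program.

## 4 Reducible Implementations

Proofs of all lemmas and theorems are in Appendix A.

### 4.1 Commits

Fix an implementation that is reducible up to ≈.

**Lemma 1 (monotonicity).** If hup is a history, then pre(hu,p) ≥ pre(h,p). If val(hp) ≠ val(h), then cost(h,p) > pre(h,p).

We say that u *delays* p at h if the first inequality is strict. Delays accumulate even though p has not been called yet.

To find delays, we stop several threads just before they commit. For a finite set S of threads outside h, the *ready state* for S at h is obtained from ⟨h⟩ by running each p ∈ S for pre(h,p) steps, in a fixed order. Threads p and r *conflict* at h if res(hr,p) ≠ res(h,p), or res(hp,r) ≠ res(h,r), or val(hpr) ≠ val(hrp).

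**Lemma 2 (conflict).** If p, r ∈ S conflict at h, then both are unfinished in the ready state, and their next steps access the same cell.

**Lemma 3 (collision).** Let all instructions be basic, and let the next steps of p, r ∈ S in the ready state access the same cell. If neither val(h) nor val(hrp) belongs to {val(hp), val(hr)}, then r delays p at h.

Call a cell x a *site* of p at h if x is the commit cell of p or p has no commit.

**Lemma 4 (independence).** Let ≈ be equality, and let p and r have sites x ≠ y at h. Then ⟨hpr⟩ = ⟨hrp⟩, res(hr,p) = res(h,p), and x is a site of p at hr.

### 4.2 Normal Form

A reducible implementation may overwrite cells, write before its commit and rely on intricate moving conditions. For a large class of updates, none of this saves a step.

Call a set of threads *cumulative* if histories over it of different lengths never have the same value. Insertions of distinct keys are cumulative, as are increments, pushes and enqueues.

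**Theorem 1.** Let A be a reducible implementation with basic instructions. The same object has a probing implementation B, with cells of unbounded size, such that

cost_B(h,p) ≤ cost_A(h,p)

for every history hp over a cumulative set of threads.

The only moving condition that B needs is that the probed cell differs from E, which is the monotonic atomic heuristic of [11].

Fig. 2 shows B. It has a cell (x,i) for every cell x of A and every i ≥ 0. A full cell holds an *event* e = (p_e, x_e, K_e), consisting of a thread, a cell of A and the set of events that the thread knew. A *listing* of a set of events orders their threads so that each event e comes after the events in K_e.

```
K := ∅
loop:
  g := a listing of K
  x := a site of p at g in A
  i := the number of events f in K with x_f = x
  if val(gp) = val(g):  e := read (x,i)
  else:                 e := CAS((x,i), E, (p,x,K))
  if e = E: return res(g,p)
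  K := K ∪ K_e ∪ {e}
```
*Fig. 2. The code of B for thread p. Choices are resolved in a fixed way.*

A thread knows only part of the history, and it probes where it would commit if that part were everything. If the cell is empty, Lemma 4 shows that the unknown part is irrelevant. If the cell is full, Lemma 3 charges the probe to a step of A.

## 5 Lower Bounds

Keys range over {1,…,U}, and all objects start empty.

### 5.1 Order

An *ordered set* supports insert and pred. For a key z that is absent after h, let depth(h,z) be the depth at which Fig. 1 would insert it after h.

**Theorem 2.** Consider an implementation of an ordered set.

(a) Suppose it is reducible up to some ≈ and its instructions are basic. Then cost(h,p) ≥ depth(h,z) + 1 for every history h and every thread p that inserts an absent key z.

(b) Suppose it is reducible, its instructions are recording and its cells have w bits. Let M = ⌊(U−1)/n⌋ ≥ 2 and b = ⌊w/log M⌋ + 1. After some history of at most n insertions, an insertion takes more than ⌊n/b⌋ steps.

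By (a), Fig. 1 is optimal on all inputs simultaneously. In particular, n sorted insertions take at least n(n+1)/2 steps. Since the bound holds for each input, choosing a reducible implementation at random does not help.

A second non-mover changes this. One can read the root of an immutable balanced tree, copy a path into fresh memory and install the new root by CAS [13]. Run alone, this takes O(log n) steps, and only the two accesses to the root fail to move.

### 5.2 Size

**Theorem 3.** Consider a stack, a queue, or a set with insert, contains and size. Let its implementation be reducible up to some ≈.

(a) If the instructions are basic, then after any n insertions of distinct keys, inserting a new key takes at least n + 1 steps.

(b) Let the instructions be arbitrary, let cells have w bits, and let n ≥ 2 and U ≥ 8n. After some history of at most n insertions, an insertion takes more than ½⌊n log(U/(4n)) / w⌋ steps.

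For words of O(log U) bits and U ≥ 16n², adding size to the hash table thus raises its cost from expected O(1) to worst-case Ω(n). Fetch-and-add does not avoid this, and neither does any other single-word instruction.

### 5.3 Growth

Now consider a set with only insert and contains. Fix one inserting thread and one lookup thread for each key. The *footprint* F(h) is the set of cells that some lookup thread accesses when run alone from ⟨h⟩. Any account of the memory used by the set must include these cells.

**Theorem 4.** Draw a reducible implementation from any distribution. Independently, draw distinct keys y₁,…,y_n,z uniformly at random, and let h_k insert y₁,…,y_k. Suppose that 𝔼|F(h_k)| ≤ C(k+1) for an integer C ≥ 1 and all k ≤ n. Then the expected cost of inserting z after h_n is at least

(a) ½⌊log_{2C+1}(n+1)⌋, if the instructions are basic;

(b) ⌊log_{8aC+1}(n+1)⌋/(32a), for arbitrary instructions, if U ≥ 4n² and cells have w ≤ a log U bits for an integer a ≥ 1.

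A reducible hash table that starts small and grows linearly therefore cannot keep constant cost under either assumption.

## 6 Related Work

Work on reduction usually starts from a given program. Laarman [16] derives dynamic movers from stubborn sets. Enea, Farzan and Klumpp [8] study the complexity of checking a proposed reduction. Our bounds range over all programs for a given object.

It is well known that common lockless algorithms fail Lipton's rule. Remedies include purity [9], its extension to non-blocking synchronization [23], abstraction [7], and reductions that group the steps of several threads [18]. Our bounds do not apply to those methods. They show that, for the objects above, rewriting the code cannot replace such methods without a loss in speed. Lock-free algorithms that need not be reducible achieve constant uncontended cost for stacks [22] and constant expected cost for growing hash tables [21]. Sela and Petrank [20] add an efficient size operation to concurrent sets.

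The closest lower bounds concern helping. Censor-Hillel, Petrank and Timnat [4] rule out wait-free help-free implementations of queues and other types from standard instructions. Aksenov, Kuznetsov and Shalyto [1] give the proof for stacks. A commit is a linearization point within the operation's own steps, so Theorem 3(a) is close to their results. Lemmas 2 and 3 adapt their critical-state argument, which goes back to Herlihy [12].

Those proofs starve an operation through contention. Help-freedom alone gives no growing bound for serial executions, as Treiber's stack shows. Monotonicity transfers the cost to serial executions, and parts (b) of Theorems 3 and 4 also remove the restriction on instructions. Other lower bounds restrict the available instructions [3,14] or count stalls caused by contention [6].

The normal form combines Herlihy's log with the causal unfoldings of Nielsen, Plotkin and Winskel [19]. Stopping at the first empty cell resembles sequential computation on concrete domains [15]. Write-once memory has been studied as a hardware assumption [2], whereas in Theorem 1 it is a conclusion. The proof of Theorem 4 uses geometric epochs and encoding, in the tradition of Fredman and Saks [10].

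## 7 Conclusions

Every deterministic object has a lockless implementation whose operations are single transactions. Under the assumptions of Table 1, however, growth costs logarithmic time, and order or size costs linear time for key-sized words. For cumulative updates with basic instructions, write-once probing with large cells is as fast as any other reducible design.

We have not determined the cost of ordered sets under arbitrary non-recording instructions. Theorem 1 gives no bound on cell size, and it does not compare the costs of queries or overwriting updates. We also have not studied how much a fixed number of threads can save by caching information between calls.

## A Proofs

We first relate states with unfinished operations to histories. We then prove the results in the order of the main text.

### A.1 Incomplete Transactions

A schedule is *free* at σ if, when it is run from σ, each step is taken by a thread that moves at the current state. Finished threads always move. For m = pre(h,p), Definition 2 therefore says that p^m is free at ⟨h⟩, and that every power of p is free at ⟨h⟩p^{m+1}.

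**Lemma 5.** Let γ be free at σ, and let α share no thread with γ. Then γ is free at σα, and σγα ≈ σαγ.

*Proof.* Moving is invariant under ≈. By Definition 1, it also persists under steps of other threads. Hence, if p moves at σ and does not occur in α, swapping one step at a time gives σpα ≈ σαp.

Now use induction on γ = pγ′. The schedule γ′ is free at σp, hence at σpα, hence at σαp. Moreover, σpγ′α ≈ σpαγ′ ≈ σαpγ′. ∎

*Proof of the first claim of Lemma 1.* Let m = pre(h,p), and let α be the schedule that runs u from ⟨h⟩. By Lemma 5, p^m is free at ⟨hu⟩, and ⟨hu⟩p^j ≈ ⟨h⟩p^jα for j ≤ m. In particular, p is unfinished at ⟨hu⟩p^j for j < m. So pre(hu,p) ≥ m. ∎

If ≈ is equality, Lemma 5 also shows that the local state of p after j ≤ pre(h,p) steps is unaffected by letting other threads run first from ⟨h⟩. In particular, a thread that has a commit is about to access its commit cell in every ready state that includes it.

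An *offset* for h is a finitely supported function k on the threads outside h with 0 ≤ k(p) ≤ pre(h,p). Let π_k be the concatenation of the blocks p^{k(p)}. By Lemma 5, π_k is free at ⟨h⟩, and the order of its blocks does not matter up to ≈.

A state σ *stands for* (h,k) if some schedule γ of threads from h is free at σ and satisfies σγ ≈ ⟨h⟩π_k. We omit k when it is irrelevant. A ready state at h stands for h, with γ empty.

**Lemma 6.** Let σ stand for (h,k), and let p ∉ h.

(a) If k(p) < pre(h,p), then σp stands for h, with k(p) increased by one.

(b) If k(p) = pre(h,p), then σp stands for hp, with the other offsets unchanged.

(c) Run alone from σ, thread p finishes with res(h,p).

(d) If σ′ stands for h′ and has the same memory as σ, then val(h′) = val(h).

*Proof.* Let π′ be π_k without the block of p. By Lemma 5, for every j the schedule γ is free at σp^j, and

σp^jγ ≈ σγp^j ≈ ⟨h⟩p^{k(p)+j}π′.  (1)

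Taking j = 1 gives (a). Taking j large gives (c), since neither γ nor π′ changes the local state of p.

For (b), let c = cost(h,p). The schedule p^c is free at ⟨h⟩p^{k(p)+1}, so by Lemma 5 and (1) it is free at σpγ. Thus γp^c is free at σp, and σpγp^c ≈ ⟨hp⟩π′. The remaining offsets are valid for hp by the first claim of Lemma 1.

For (d), let α be any schedule of threads outside h with offset zero. Lemma 5 gives σαγ ≈ ⟨h⟩απ_k. So under α, these threads give the same responses from σ as from ⟨h⟩. The analogous statement holds for σ′.

Suppose val(h) ≠ val(h′). Choose operations that distinguish the two values. Assign them to threads that lie outside h and h′, have offset zero in both cases, and are in their initial local states in σ and σ′. Let α run these threads in turn, each long enough to finish from both ⟨h⟩ and ⟨h′⟩. Then α produces different responses from σ and σ′. This is impossible, since these states agree on the memory and on all threads in α. ∎

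Let τ be the ready state for S at h. A sequence u = r₁…r_b of distinct threads of S is *prompt* if r₁…r_{j−1} does not delay r_j at h, for every j. Repeated use of Lemma 6(b) gives the following.

**Corollary 1.** If u is prompt, then τu, in which each thread of u takes one step, stands for hu.

### A.2 Commits

*Proof of the second claim of Lemma 1.* Let τ = ⟨h⟩p^{pre(h,p)}. Then τ stands for h and τp stands for hp. By Lemma 6(d) their memories differ, so p is unfinished at τ. ∎

*Proof of Lemma 2.* Let τ be the ready state. If the conclusion fails, then τpr = τrp. By (1) and Lemma 5, every power of p is free at τp, and hence also at τpr = τrp. For large c,

τp^{c+1}r ≈ τprp^c = τrp^{c+1}.

On the left, p has returned res(h,p), by Lemma 6(c). On the right, it has returned res(hr,p), since τr stands for hr. These responses are therefore equal, and the same holds with p and r exchanged.

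By Lemma 6(a,b), τrp^j stands for hrp for some j ≥ 1. Since p^{j−1} is free at τrp, the state τrp itself stands for hrp. Symmetrically, it stands for hpr. Lemma 6(d) gives val(hrp) = val(hpr), so p and r do not conflict. ∎

*Proof of Lemma 3.* Let v be the value of the common cell in the ready state τ. The states τ, τp and τr stand for h, hp and hr. By Lemma 6(d), both instructions change v.

Suppose r does not delay p. Then τrp stands for hrp. If p writes a constant, τrp has the memory of τp. Otherwise v is the only value that the instruction of p changes. Since r has replaced v, the state τrp then has the memory of τr. Both cases contradict Lemma 6(d). ∎

*Proof of Lemma 4.* Let τ be the ready state for {p,r}, let m = pre(h,p), and let c be large. In τ, thread p is finished or about to access x, and r is finished or about to access y. Hence τpr = τrp.

The schedule p^m is free at ⟨h⟩, so ⟨hr⟩p^m = τr^{c+1}. The schedule r^c is free at τr, so

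⟨hr⟩p^{m+1} = τr^{c+1}p = τrpr^c = τprr^c.

Every power of p is free at this state, because it is free at τp. In the run of p from ⟨hr⟩, only step m + 1 can therefore fail to move. That step is taken from the local state that p has in τ, so x is a site of p at hr.

Finally, ⟨hrp⟩ = τprr^cp^c and, symmetrically, ⟨hpr⟩ = τprp^cr^c. These states are equal by Lemma 5. In particular, p has the same response in both. ∎

### A.3 Normal Form

The *address* of an event e is (x_e, i_e), where i_e counts the events f ∈ K_e with x_f = x_e. A set G of events is *closed* if K_e ⊆ G for all e ∈ G. A *configuration* is a finite closed set G such that:

1. Each K_e with e ∈ G is closed.
2. Distinct events of G have distinct threads and distinct addresses.
3. For each e ∈ G, the cell x_e is a site of p_e at some listing of K_e.

Events are finitely nested tuples, so "f ∈ K_e" is a strict partial order on G. Closed subsets of configurations are configurations. Below, sites, pre and ⟨·⟩ refer to A.

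**Lemma 7.** In a configuration G, the events with cell x are totally ordered, and their addresses are (x,0), (x,1), … without gaps.

*Proof.* Use induction on |G|. If e has address (x,i), then the smaller configuration K_e contains events with addresses (x,0),…,(x,i−1). By property 2, they are the only events of G with these addresses. ∎

**Lemma 8.** Let G be a configuration.

(a) All listings of G lead to the same state of A. We may therefore use G as a history in val, res and pre, and when speaking of sites.

(b) Let K ⊆ G be closed, let p have no event in G, and let x be a site of p at K. Suppose no event of G∖K has cell x. Then x is a site of p at G, and res(G,p) = res(K,p). Moreover, val(Kp) = val(K) implies val(Gp) = val(G).

(c) If D ⊆ G is closed, e ∈ G∖D and K_e ⊆ D, then x_e is a site of p_e at D.

*Proof.* We prove all three claims by induction on |G|.

For (c), an event of D with cell x_e is comparable with e by Lemma 7. It cannot come after e, because D is closed, so it lies in K_e. Now apply (b) to the smaller configuration D and its subset K_e.

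For (a), any two listings are connected by swaps of adjacent incomparable events. Such events have different cells by Lemma 7. By (c), these cells are their sites at the preceding prefix. Lemma 4 shows that the swap preserves the state. The state determines val by Lemma 6(d).

For (b), assume K ≠ G. Choose a maximal event e of G outside K, and let D = G∖{e}. By induction, (b) holds for D. By (c), x_e is a site of p_e at D, and x_e ≠ x. Lemma 4 carries the site and the response of p from D to G. It also gives val(Gp) = val(Dpp_e), which equals val(G) if val(Dp) = val(D). ∎

*Proof of Theorem 1.* The code in Fig. 2 is probing.

*Correctness.* We show by induction that after B has run a history h, its stored events form a configuration H with val(H) = val(h). Each event is stored at its address and belongs to a thread of h.

When p runs next, K is always a closed subset of H. By Lemma 7, an event found at (x,i) is not yet in K. Thus K grows with every full cell, and p finishes.

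At the last probe, (x,i) is empty. By Lemma 7, no event of H∖K has cell x. Lemma 8(b) shows that p returns res(H,p) = res(h,p). If the probe was a read, it also shows that val(Hp) = val(H). Otherwise H ∪ {(p,x,K)} is a configuration with a listing that ends in p. In both cases the invariant is preserved.

*Cost.* Let hp be a history over a cumulative set. Each thread of h changes the value of the object, so by the argument above it stores an event. Hence h is a listing of H.

Suppose p finds d full cells. Consider one of these probes, which finds e at (x,i) while p knows K. Put D = K ∪ K_e, so that p next knows D ∪ {e}.

The events of K_e with cell x have addresses (x,0),…,(x,i−1), and these events are already in K. By Lemma 8(b,c), x is a site of both p and p_e at D. By cumulativity and Lemma 1, both threads have commits, so x is their common commit cell. Cumulativity also gives the hypothesis on values in Lemma 3. Therefore

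pre(D ∪ {e}, p) > pre(D,p) ≥ pre(K,p).

The second inequality is Lemma 1, since a listing of a closed set extends to a listing of any closed superset. Chaining these inequalities over the d probes and extending to H gives pre(h,p) ≥ d. By Lemma 1,

cost_A(h,p) ≥ d + 1 = cost_B(h,p). ∎

### A.4 Lower Bounds

Where convenient, we fix one inserting thread for each key and name the thread by its key.

*Proof of Theorem 2(a).* In an unbalanced search tree, y is an ancestor of the new key z exactly if no stored key lay between y and z when y was first inserted. Let thread r perform this insertion after the prefix g of h. Let s be a further thread that performs pred(max(y,z)).

At g, inserting y changes the response of s to y, and inserting z changes it to z. So s conflicts with both r and p. By Lemma 2, all three threads access the same cell in the ready state for {p,r,s}. By Lemma 3, r delays p at g.

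Each ancestor contributes one such delay. Lemma 1 gives cost(h,p) > pre(h,p) ≥ depth(h,z). ∎

*Proof of Theorem 2(b).* Let z = U, and take n consecutive blocks of M keys below z. We build a history in ⌊n/b⌋ phases. Each phase inserts at most one key from each of the next b blocks and delays z. Lemma 1 then gives the bound.

Let h be the history so far. Let S consist of z, the keys in the next b blocks, and a thread performing pred(U). Every inserting thread in S conflicts with this query. So all of them access one cell x in the ready state τ.

There are M^b > 2^w increasing sequences with one key from each block, and they produce distinct sets. For each such sequence v, the memory of τv differs from that of τ only in x. By Corollary 1 and Lemma 6(d), some sequence is not prompt. It has a prefix uy in which u delays y at h.

We claim that u also delays z. Suppose not, and put

σ = ⟨hu⟩ y^{pre(h,y)} z^{pre(h,z)}.

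Both threads have the same local states as in τ, so both are about to access x. Thread y moves at σ, because it was delayed. The state σ stands for hu and σz stands for huz, so the step of z changes x. Thus y reads different values in σyz and σzy. Its instruction is recording, so these states differ. This contradicts the fact that y moves.

The phase appends u to h. ∎

*Proof of Theorem 3.* Let h be a history of insertions of distinct keys. Let S contain an inserting thread for each unused key and, for the set, a thread performing size. In a stack or queue, any two of these insertions conflict. In the set, each conflicts with size. By Lemma 2, they all access one cell x in the ready state τ.

For (a), Lemma 3 now shows that every insertion of a new key delays every insertion of another unused key. Lemma 1 gives the bound.

For (b), put λ = log(U/(4n)) ≥ 1, b = ⌊w/λ⌋ and J = ⌊nλ/w⌋. Then Jb ≤ n. We may assume J ≥ 1, so b ≤ n.

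We claim that some prompt sequence u of at most b insertions leaves fewer than U/4 keys both unused and undelayed. Otherwise, every prompt sequence of at most b insertions has at least U/4 prompt extensions by one insertion. There are then at least (U/4)^{b+1} prompt sequences of length b + 1. Since b ≤ n and n ≥ 2, we have (b+1)! ≤ n^{b+1}. The number of distinct key sets among these sequences is therefore at least

(U/4)^{b+1}/(b+1)! ≥ 2^{λ(b+1)} > 2^w.

Distinct key sets give distinct values of the object. By Corollary 1 and Lemma 6(d), the corresponding states τu have distinct memories. But these memories differ only in x, a contradiction.

Apply the claim J times, starting from the empty history. This inserts at most n keys and leaves at least U/2 unused. Each phase delays at least half of the keys that remain unused at the end. One of these keys is delayed in at least J/2 phases, and Lemma 1 gives the bound. ∎

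*Proof of Theorem 4.* The insertion of an absent key conflicts with the lookup of that key. By Lemma 2, its commit cell at h therefore lies in F(h).

Consider an epoch from h = h_k to h_{k+L}, where k + L ≤ n, and call its keys r₁,…,r_L. Put

Δ = pre(h_{k+L},z) − pre(h,z) ≥ 0.

Conditioned on the implementation and on h, the keys r₁,…,r_L,z are exchangeable. We bound 𝔼Δ from below and add over consecutive epochs, starting at k = 0.

(a) Take L = 2C(k+1). Group these L + 1 keys by their commit cells at h. At most |F(h)| of them are alone in their group. So z is alone with probability at most 𝔼|F(h)|/(L+1) ≤ ½.

Suppose z shares its commit cell x with some r_j. By Lemmas 1 and 4, both keep this commit cell as long as the inserted keys commit elsewhere. Hence some key of the epoch, r_j at the latest, commits at x. The first such key delays z by Lemma 3.

Thus 𝔼Δ ≥ ½. Each epoch multiplies k + 1 by 2C + 1, which proves (a).

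(b) Put ℓ = log U ≥ 2 and take L = 8aC(k+1). Define

d_j = pre(hr₁…r_{j−1}, r_j) − pre(h,r_j) and T = d₁ + … + d_L.

Exchanging r_j with z and applying Lemma 1 gives 𝔼d_j ≤ 𝔼Δ. Hence 𝔼Δ ≥ 𝔼T/L.

Fix the implementation and h, and let τ be the ready state for all absent keys. By Lemma 6(a,b), the state

τ′ = τ r₁^{d₁+1} ⋯ r_L^{d_L+1}

stands for h_{k+L}. By Lemma 6(d), its memory determines the set {r₁,…,r_L}.

We encode this memory for a decoder that knows the implementation and h. First write the final contents of F(h). Then, for each step after τ by a thread with d_j > 0, write in execution order:

- a bit 1;
- the key of the thread;
- the value it read;
- the final value of the cell it accessed.

End with a bit 0. The decoder knows the local states in τ, so it can replay these threads and find the cells they accessed. A thread with d_j = 0 accesses only its commit cell at h, which lies in F(h). The decoder thus recovers the whole memory of τ′.

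There are at most 2T records, each of 1 + ⌈ℓ⌉ + 2w ≤ 4aℓ bits. The code is prefix-free, so its expected length is at least the entropy of {r₁,…,r_L}. This set is uniform among the L-element subsets of U − k keys. Since U ≥ 4n², its entropy is at least L log((U−k)/L) ≥ Lℓ/2. Averaging over the implementation and h gives

w·𝔼|F(h)| + 1 + 8aℓ·𝔼T ≥ Lℓ/2.

Each of the first two terms is at most Lℓ/8. Therefore 𝔼T ≥ L/(32a), and 𝔼Δ ≥ 1/(32a). Each epoch multiplies k + 1 by 8aC + 1, which proves (b). ∎
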